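\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathbf{A}_{n,d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\G}{\mathbf{\Phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Worst-Case Communication Cost of Data and Task Allocation: Exact Asymptotics Outside a Critical Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master divides $m$ tasks, each reading $d$ out of $n$ files, among $N$ workers, and sends each worker the files that its tasks read. The communication cost is the largest number of files sent to one worker. Maheri, Namboodiri and Elia found the order of this cost for task sets of constant density, but for sparse task sets their bounds can be polynomially far apart. We study the worst case over all task sets of size $m$, for fixed $d\ge2$, $N\to\infty$ and $m/N\gg\ln^2 n$, and determine it within a factor $2+o(1)$. With $\lambda=nN^{1-1/d}\ln N/m$, the worst-case cost is asymptotically equal to $n/N^{1/d}$ if $\lambda\to0$, and to
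\[
\frac mN\cdot\frac{d^2\ln\lambda}{\ln N+d\ln\lambda}
\]
if $\lambda\to\infty$ and $m\gg n$. In these two regimes, \emph{every} task set can be served at this cost with perfectly balanced loads, and \emph{almost every} task set requires it. Random task sets are therefore asymptotically the hardest ones there. The allocations depend on the task set.
\end{abstract}

\section{Introduction}

Many large computations consist of small tasks with overlapping inputs. Kernel evaluations and particle interactions are examples. When such a computation is distributed, tasks that share inputs should go to the same worker, so that one transmitted file serves many tasks. We ask how much of this reuse can be guaranteed when nothing is assumed about the task set except its size.

\paragraph*{Known limits and the gap for sparse task sets}
Maheri, Namboodiri and Elia~\cite{MNE} model the tasks as a family $\X$ of $m=\varphi\binom nd$ subsets of size $d$ of a library of $n$ files. For $N$ workers, they bound the optimal number $\pi^\star_\X$ of files per worker by
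\begin{equation}\label{eq:old}
\varphi^{1/d}\frac{n}{N^{1/d}}\le\pi^\star_\X\le 4e\frac{n}{N^{1/d}}.
\end{equation}
The upper bound comes from their interweaved-cliques (IC) design, which is analyzed for $N\le(0.9\sqrt{n/d})^d$. This settles the order of $\pi^\star_\X$ for constant $\varphi$. When $\varphi\to0$, however, \eqref{eq:old} does not say whether sparsity must reduce the cost, at what density it begins to do so, or by how much.

\paragraph*{Preliminary description of the answer}
There are at most $(en/\pi)^{N\pi}$ ways to give $\pi$ files to each worker. Each such placement can execute at most a fraction $N(\pi/n)^d$ of all possible tasks. Hence all task sets of size $m$ can be served only if
\begin{equation}\label{eq:count}
(en/\pi)^{N\pi}\,\bigl(N(\pi/n)^d\bigr)^m\ge1 .
\end{equation}
Let $\bar\pi$ be the value of $\pi$ that gives equality. This count has no obvious bearing on what can be achieved for an adversarial task set, whose degrees and overlaps are arbitrary. Our main result is that, in the ranges given below, it is nearly achievable for every task set.

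\begin{example}
Take $d=2$, $N\approx n^{1/2}$ and $m\approx n^{9/8}$. The two sides of \eqref{eq:old} have orders $n^{5/16}$ and $n^{3/4}$. We show that every such task set has a perfectly balanced allocation with $(\frac23+o(1))n^{5/8}$ files per worker, and that almost all of them need $(\frac23-o(1))n^{5/8}$.
\end{example}

\paragraph*{Connection to small dense subhypergraphs}
A worker with many tasks and few files holds a small dense subhypergraph of $\X$. Feige and Wagner~\cite{FW} asked how small a subgraph of prescribed average degree one can always find. Janzer, Sudakov and Tomon~\cite{JST} answered this for graphs and a fixed target degree, up to polylogarithmic factors, using the balanced trees of Bukh and Conlon~\cite{BC}. Kuang and Wang~\cite{KW} recently addressed the hypergraph version. Our Lemma~\ref{lem:chain} is a statement of this type. We claim no novelty for it, and include a short proof of the form that we need.

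A fixed target degree corresponds to only one of our three cases. As $m$ approaches the critical size, each file must be reused an unbounded number of times, and a polylogarithmic loss in density would move the threshold. We treat that case with a correlation inequality instead.

\subsection{Brief Summary of Main Results}
Fix $d\ge2$, let $N\to\infty$, and let the average load $m/N$ grow faster than $\ln^2n$. The worst-case communication cost then lies between $\bar\pi$ and $(2+o(1))\bar\pi$. Its behavior changes at
\[
m_{\mathrm c}=nN^{1-1/d}\ln N .
\]
If $m\gg m_{\mathrm c}$, or if $n\ll m\ll m_{\mathrm c}$, the worst-case cost is $(1+o(1))\bar\pi$, and it is achieved with loads that differ by at most one task. In the same two regimes we determine the worst-case average replication factor of balanced edge partitioning. Inside the window $m\asymp m_{\mathrm c}$ we do not determine the leading constant.

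\subsection{Paper Organization and Notation}
Section~\ref{sec:setup} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:scheme} constructs the allocations. Sections~\ref{sec:comp} and~\ref{sec:concl} give a comparison with earlier guarantees and the remaining questions. The lemmas and the lower bounds are proved in the appendices.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$, $\A=\binom{[n]}d$ and $y_+=\max\{y,0\}$. For a set $\F$ of tasks, $\alpha(\F)$ is the set of files that they read. In asymptotic statements $d$ is fixed, $N$ and $m$ are functions of $n\to\infty$, and all error terms are uniform in $\X$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants.

\section{Problem Statement and Setup}\label{sec:setup}

We use the model of~\cite{MNE}, in which files are sent whole and uncoded. A task set is a family $\X\subseteq\A$ with $|\X|=m\ge1$. An \emph{allocation} is a partition of $\X$ into groups $\G_1,\dots,\G_N$, one per worker. Its communication and computation costs are
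\[
\pi=\max_{b\in[N]}|\alpha(\G_b)|,\qquad
\delta=\frac{\max_{b\in[N]}|\G_b|}{\lceil L\rceil},\qquad\text{where } L=\frac mN .
\]
An allocation is \emph{equitable} if every group has $\lfloor L\rfloor$ or $\lceil L\rceil$ tasks, in which case $\delta=1$. Let $\pi^\star_\X$ be the minimum of $\pi$ over all allocations of $\X$, with no constraint on $\delta$. We study
\[
\Pi=\max_{\X\subseteq\A,\ |\X|=m}\pi^\star_\X .
\]

Put $\pi_0=n/N^{1/d}$ and $\lambda=m_{\mathrm c}/m$. Equality in \eqref{eq:count} reads
\begin{equation}\label{eq:pibar}
\bar\pi\ln\frac{en}{\bar\pi}=dL\ln\frac{\pi_0}{\bar\pi}.
\end{equation}
On $(0,\pi_0)$ the left side increases from $0$ and the right side decreases from $\infty$ to $0$. Thus \eqref{eq:pibar} defines a unique $\bar\pi\in(0,\pi_0)$. We will use the parameters
\[
t=\frac n{\bar\pi},\qquad \gamma=\frac{\bar\pi}L,\qquad \beta=d\ln\frac{\pi_0}{\bar\pi}.
\]
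Here $t$ is the target partitioning gain and $\gamma$ is the target number of files per task. The definitions and \eqref{eq:pibar} give
\begin{gather}
t^d=Ne^\beta,\qquad \gamma=\frac{\beta}{\ln(et)}=\frac{d\beta}{\ln N+\beta+d},\label{eq:id1}\\
\frac mn=\frac{t^{d-1}e^{-\beta}}{\gamma}=\frac{t^{d-1-\gamma}}{\gamma e^\gamma},\qquad
\lambda=e^{\beta/d}\gamma\ln N.\label{eq:id2}
\end{gather}
Our asymptotic results assume
\begin{equation}\label{eq:regime}
N\to\infty\qquad\text{and}\qquad L/\ln^2n\to\infty .
\end{equation}
In particular $t\ge N^{1/d}\to\infty$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $d\ge2$.
\begin{enumerate}
\item[(i)] For all $n\ge d$, $N\ge1$, $1\le m\le\binom nd$ and $0<\theta<1$, a uniformly random task set of size $m$ satisfies
\[
\Pr[\pi^\star_\X\le\theta\bar\pi]\le\theta^{dm}.
\]
In particular $\Pi\ge\bar\pi$.
\item[(ii)] Under \eqref{eq:regime}, for large $n$, every task set of size $m$ has an allocation with $\pi\le(2+o(1))\bar\pi$ and $\delta\le2$.
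\item[(iii)] Assume \eqref{eq:regime}, and assume either that $\lambda\to0$, or that $\lambda\to\infty$ and $m/n\to\infty$. Then every task set of size $m$ has an equitable allocation with $\pi\le(1+o(1))\bar\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:conv}. Parts (ii) and (iii) are proved in Section~\ref{sec:scheme}, using Lemmas~\ref{lem:bal}--\ref{lem:chain}.
\end{proof}

\begin{remark}
A task set obtained by independent thinning of $\A$, as in~\cite{MNE}, is uniform once its size is given. Part (i) therefore applies to it with $m=|\X|$.
\end{remark}

\begin{remark}
The condition $m/n\to\infty$ cannot be dropped from (iii). If $\X$ consists of $n/d$ disjoint tasks, then $\pi^\star_\X=d\lceil L\rceil$, while \eqref{eq:id2} gives $\gamma\to d-1$. For $d=2$ this example also attains the factor $2$ in (ii).
\end{remark}

The first corollary puts the theorem in closed form.

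\begin{cor}\label{cor:law}
Assume \eqref{eq:regime} and $m/n\to\infty$. Then
\[
\Pi\asymp\frac{n}{N^{1/d}}\cdot\frac{\ln(1+\lambda)}{\lambda},
\qquad\text{and}\qquad
\Pi\sim\begin{cases}
\dfrac{n}{N^{1/d}}&\text{if }\lambda\to0,\\[10pt]
\dfrac mN\cdot\dfrac{d^2\ln\lambda}{\ln N+d\ln\lambda}&\text{if }\lambda\to\infty .
\end{cases}
\]
The same relations hold for $\pi^\star_\X$, with probability tending to one, when $\X$ is uniformly random.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to evaluate $\bar\pi=\pi_0e^{-\beta/d}=\gamma L$. Since $m/n\to\infty$, \eqref{eq:id2} gives $\gamma<d-1$ for large $n$, so $\beta=O(\ln N)$ by \eqref{eq:id1}. Hence $\lambda\asymp\beta e^{\beta/d}$ and $\ln(1+\lambda)\asymp\beta$, which gives the first relation. If $\lambda\to0$, then $\beta\to0$ and $\bar\pi\sim\pi_0$. If $\lambda\to\infty$, then $\beta\sim d\ln\lambda$, and we substitute this in the expression \eqref{eq:id1} for $\gamma$.
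\end{proof}

The second corollary concerns the average replication factor, $\mathrm{ARF}=\frac1n\sum_b|\alpha(\G_b)|$.

\begin{cor}\label{cor:arf}
Under the assumptions of Theorem~\ref{thm:main}(iii), every task set of size $m$ has an equitable allocation with $\mathrm{ARF}\le(1+o(1))N\bar\pi/n$. For a uniformly random task set, with probability tending to one, every equitable allocation has $\mathrm{ARF}\ge(1-o(1))N\bar\pi/n$.
\end{cor}

\begin{proof}
The upper bound follows from $\mathrm{ARF}\le N\pi/n$. The lower bound is proved in Appendix~\ref{app:arf}.
\end{proof}

\section{Achievable Scheme: Cliques, Stars and Chains}\label{sec:scheme}

If part (ii) or (iii) of Theorem~\ref{thm:main} failed, it would fail by a fixed margin along some subsequence. Passing to a further subsequence, we may assume
\[
\beta\to\beta_0\in[0,\infty],\qquad\gamma\to\gamma_0\in[0,d].
\]
It then suffices to prove the bounds with $O(\eps)$ in place of $o(1)$, for every small fixed $\eps>0$ and all large $n$.

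By \eqref{eq:id1} and \eqref{eq:id2}, $\lambda\to d\beta_0e^{\beta_0/d}$. Part (iii) thus concerns $\beta_0=0$ and $\beta_0=\infty$. Also, $\gamma_0>0$ forces $\beta_0=\infty$. We distinguish three cases. Each cuts tasks into small sets, which we call \emph{pieces}, and the following lemma turns pieces into groups of prescribed sizes.

\begin{lemma}\label{lem:bal}
Let a task set $\Y$ be partitioned into pieces $\F$, each with at most $f$ tasks and at most $g$ files, and suppose that $\sum_\F|\alpha(\F)|\le\kappa|\Y|$. For any nonnegative integers $L_1,\dots,L_N$ with sum $|\Y|$, there is a partition of $\Y$ with
\[
|\G_b|=L_b,\qquad|\alpha(\G_b)|\le\kappa(L_b+3f)+g\qquad(b\in[N]).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:bal}.\end{proof}

In particular, $\X$ has an equitable allocation with $\pi\le(1+O(\eps))\bar\pi$ whenever it can be cut into pieces with
\begin{equation}\label{eq:goal}
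\kappa\le(1+O(\eps))\gamma,\qquad f=O(\eps)L,\qquad g=O(\eps)\bar\pi .
\end{equation}

\subsection{Case 1: $\beta_0\le d\ln2$}

As in the IC design, we replace the points of a small covering design by families of files. The difficulty is to balance an arbitrary $\X$ exactly without losing a constant factor. We first set aside the tasks that contain an unusually popular set of files, a device familiar from~\cite{BKS,YKSM}. We then use slightly more blocks than workers, and spend the surplus tasks on equalizing the loads.

\begin{lemma}\label{lem:dense}
If $N\to\infty$ and $L\to\infty$, then every task set of size $m$ has an equitable allocation with $\pi\le(1+o(1))\pi_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:dense}.\end{proof}

Since $\pi_0=e^{\beta/d}\bar\pi$, the lemma gives part (ii) in Case 1, and part (iii) when $\beta_0=0$.

\subsection{Case 2: $\beta_0>d\ln2$ and $\gamma_0=0$}

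Here a piece starts from a random \emph{seed} $U$ of files. We add files $v\notin U$ that each complete at least $\rho$ tasks whose other $d-1$ files lie in $U$. These tasks form a star centered at $v$. Tasks containing $v$ may overlap arbitrarily, so the size of the star need not be binomial. However, the overlaps create only positive correlations, and these can only increase the mean of a convex function of the size.

\begin{lemma}\label{lem:star}
Let $\rho,k$ be positive integers, let $p,\theta\in(0,\frac12]$ and $\eps\in(0,1)$, let $\Y\subseteq\A$, and put $D=\lfloor2|\Y|/n\rfloor$. Suppose that
\begin{equation}\label{eq:starhyp}
D\ge6\rho,\qquad Dp^{d-1}\ge\frac{\rho\theta}2,\qquad
\eps^2pn\ge3d\ln n,\qquad \frac{n\theta^\rho}{8\rho}\ge\rho k+1 .
\end{equation}
Then $\Y$ contains a piece with exactly $\rho k$ tasks and at most $(1+\eps)pn+k$ files.
\end{lemma}
\begin{proof}See Appendix~\ref{app:star}.\end{proof}

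We remove such pieces one at a time, lowering $\rho$ as the remaining set becomes sparser.

\begin{lemma}\label{lem:peel}
Assume \eqref{eq:regime}, $\gamma\to0$ and $\beta\ge2\ln2$. Fix $\eps\in(0,\frac12)$ and $u,w\in(0,1]$. For large $n$, every task set of size $m$ can be partitioned into at most $m/\ln^2t$ leftover tasks and at most
\[
\frac{(1+o(1))N}{(1-\eps)w}\cdot\frac{\beta-0.06+(d-1)\ln(1/u)}{\beta}
\]
pieces. Each piece has at most $((1+\eps)u+w+o(1))\bar\pi$ files and at most $(2-2\eps+o(1))wL$ tasks.
\end{lemma}
\begin{proof}See Appendix~\ref{app:peel}.\end{proof}

In Case 2 we have $\gamma\ge1/\ln(et)$. The leftover tasks therefore read $o(\gamma m)=o(N\bar\pi)$ files in total, counted with multiplicity.

If $\beta_0<\infty$, take $u=w=1$ and $\eps<0.05/\beta_0$. For large $n$ there are at most $N$ pieces. Give each piece to a different worker, and spread the leftover tasks evenly. Then $\pi\le(2+\eps+o(1))\bar\pi$ and every load is at most $2L$. This proves part (ii).

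If $\beta_0=\infty$, take $u=\eps^2$ and $w=\eps$. There are at most $(1+O(\eps))N/\eps$ pieces, each with at most $(1+O(\eps))\eps\bar\pi$ files and at most $2\eps L$ tasks. Making each leftover task a piece of its own, we obtain \eqref{eq:goal}. This proves parts (ii) and (iii).

\subsection{Case 3: $\gamma_0>0$}

Stars cost about $1/\rho$ files per task, with $\rho$ an integer, and this is now too coarse. Chains of $a$ tasks with $s$ files outside the seed achieve any rational ratio $s/a\le d-1$. The idea of uniting many balanced trees with common leaves is taken from~\cite{BC,JST}.

\begin{lemma}\label{lem:chain}
Let $a,s,M$ be positive integers with $\gcd(a,s)=1$ and $s\le(d-1)a$. There is a constant $C=C(d,a,M)$ with the following property. For every $\ell\in[n]$, each $\Y\subseteq\A$ with
\[
|\Y|\ge Cn(n/\ell)^{d-1-s/a}
\]
contains a piece $\F$ with $M\ell<|\F|\le M\ell+a$ and $|\alpha(\F)|\le\frac sa|\F|+da\ell$.
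\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

If $\gamma_0\ge d-1$, any equitable allocation has $\pi\le d\lceil L\rceil\le(2+o(1))\bar\pi$, which gives part (ii). It remains to establish \eqref{eq:goal} in two situations:
\begin{itemize}
\item $\gamma_0<d-1$. Here choose $s/a$ with $\gamma_0<s/a\le\min\{(1+\eps)\gamma_0,d-1\}$.
\item $\gamma_0\ge d-1$ and $m/n\to\infty$. Here choose $s/a=d-1$.
\end{itemize}
Put $M=\lceil da/(\eps\gamma_0)\rceil$ and $\ell=\lfloor\eps L/M\rfloor$. Then $\ell\to\infty$ and $n/\ell\asymp t$. The size required by Lemma~\ref{lem:chain} is $O(nt^{d-1-s/a})$. This is $o(m)$, by \eqref{eq:id2} in the first situation and by assumption in the second.

We can therefore remove pieces until $o(m)$ tasks remain, and make each remaining task a piece of its own. Every removed piece has at most $\eps L+a$ tasks, and at most $s/a+da/M\le(1+2\eps)\gamma_0$ files per task. Thus \eqref{eq:goal} holds. This completes the proof of parts (ii) and (iii) of Theorem~\ref{thm:main}.

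\section{Comparison}\label{sec:comp}

\paragraph*{The IC design}
The design of~\cite{MNE} gives $\pi\le4e\pi_0$. It also gives $\delta\le5$ with high probability when $\X$ is random and not too sparse. Lemma~\ref{lem:dense} gives $\pi\le(1+o(1))\pi_0$ and $\delta=1$ for every $\X$, whenever $N,L\to\infty$. Under \eqref{eq:regime} and for $n\ll m\ll m_{\mathrm c}$, Corollary~\ref{cor:law} saves a further factor of order $\lambda/\ln\lambda$, again for every $\X$.

The IC design has advantages that ours lacks: it is explicit, its guarantees are non-asymptotic, and its placement does not depend on $\X$. Some dependence on $\X$ is necessary for our gain in the sparse regime. A placement that serves all task sets must cover $\A$, and so costs at least $\pi_0$.

A later preprint~\cite{MNE2}, which we cite from memory and do not use, gives a converse of order $\pi_0$ for independently sampled task sets with at least about $nN\ln N$ tasks. For uniform sampling, Theorem~\ref{thm:main}(i) gives that order down to $m\asymp nN^{1-1/d}\ln N$.

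\paragraph*{Replication factors for graphs}
For $d=2$, earlier worst-case guarantees are of two kinds. Those of the first kind have order $\sqrt N$~\cite{Zhang,YKSM}. In particular, Yakunin, Kupavskii, Sushin and Moiseev~\cite{YKSM} obtain $(1+o(1))\sqrt N$ with nearly equal loads when $N^4\log N=o(n)$ and $N^2=o(m)$, and they show that this is tight for sufficiently pseudorandom graphs. Those of the second kind have order $m/n$, such as the bound $(n+m+N)/n$ of~\cite{Hanai}.

Under \eqref{eq:regime}, Corollary~\ref{cor:arf} gives the following worst-case values for equitable partitions.
\[
\begin{array}{c|c}
\text{average degree }2m/n&\text{worst-case ARF, up to a factor }1+o(1)\\\hline
N^y,\ \ 0<y<\frac12&\frac{1-2y}{1-y}\cdot\frac mn\\[3pt]
\sqrt N&2\sqrt N\,\ln\ln N/\ln N\\[3pt]
\gg\sqrt N\ln N&\sqrt N
\end{array}
\]
In the middle row, both kinds of earlier guarantee exceed the true value by an unbounded factor.

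\section{Conclusions}\label{sec:concl}

For fixed $d$ and under \eqref{eq:regime}, the count \eqref{eq:count} determines the worst-case communication cost within a factor $2+o(1)$. For $m\gg m_{\mathrm c}$ and for $n\ll m\ll m_{\mathrm c}$ it is asymptotically exact. In those regimes, neither an adversarial choice of tasks nor the requirement of equal loads raises the cost, to first order, above that of a random task set.

The leading constant for $m\asymp m_{\mathrm c}$ remains open, and we do not know whether random task sets are still the hardest there. Our upper bounds do not address bounded $N$ or growing $d$, and we have not analyzed the time needed to find the allocations.

\appendices

\section{Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:bal}}\label{app:bal}
After decreasing $\kappa$, we may assume that the numbers
\[
z(\F)=|\alpha(\F)|-\kappa|\F|\in[-\kappa f,g]
\]
sum to zero. List the pieces one at a time. If the running sum of $z$ is at most $0$, append a piece with $z\ge0$. Otherwise append a piece with $z<0$. Such a piece always exists because the total is zero. All running sums lie in $[-\kappa f,g]$, so $z$ sums to at most $g+\kappa f$ over any run of consecutive pieces.

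Now list the tasks piece by piece, and cut the list into segments of lengths $L_1,\dots,L_N$. Segment $b$ meets a run of pieces containing at most $L_b+2f$ tasks in total. These pieces read at most $\kappa(L_b+2f)+g+\kappa f$ files. \qed

\subsection{Proof of Lemma~\ref{lem:dense}}\label{app:dense}
We have $\pi_0\to\infty$, because $\pi_0^d\ge L$. Fix a positive integer $h$, and put
\[
\nu=\frac1{2h^d},\qquad N'=\lceil(1+\nu)N\rceil,\qquad p=N^{-1/d},\qquad\eta=\min\{\pi_0,L\}^{-1/2}.
\]

\paragraph*{Step 1 -- Heavy tasks}
For a nonempty set $I$ of at most $d$ files, let $\deg I$ be the number of tasks containing $I$. Call $I$ \emph{heavy} if $p^{d-|I|}\deg I>\eta L$. A task is heavy if it contains a heavy set, and \emph{light} otherwise.

Since $\eta L\ge1$, a heavy set has some size $i$ with $1\le i\le d-1$. The degrees of the sets of size $i$ sum to $\binom dim$, so at most $2^dp^{-i}/\eta$ of them are heavy. Divide these heavy sets into batches of $\lceil\pi_0\rceil$, and divide $[n]$ into families of $\lceil\pi_0\rceil$ files, allowing a smaller last batch and last family. Every task containing a heavy set of size $i$ lies in the union of one batch and at most $d-i$ families. The number of such unions is at most
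\[
\Bigl(\frac{2^dp^{-i}}{\eta\pi_0}+1\Bigr)\Bigl(\frac2p\Bigr)^{d-i}=o(N).
\]
Thus the heavy tasks are covered by $o(N)$ sets of at most $d\lceil\pi_0\rceil$ files each.

\paragraph*{Step 2 -- A covering design}
R\"odl's theorem~\cite{Rodl} states that, for fixed $s>d$ and $v\to\infty$, the $d$-subsets of $[v]$ can be covered by $(1+o(1))\binom vd/\binom sd$ subsets of size $s$. For $v=\lfloor(s-d)N'^{1/d}\rfloor$ and large $n$, this number is at most $N'$. Divide $[n]$ into $v$ families of at most $\lceil n/v\rceil$ files, one for each point. This covers $\A$ by at most $N'$ blocks, each of size at most $(\frac s{s-d}+o(1))n/N'^{1/d}$.

As $s$ is arbitrary, after enlarging and repeating blocks we obtain a cover by exactly $N'$ blocks of a common size $k=(1+o(1))n/N'^{1/d}$. In particular $k\le\pi_0$ for large $n$.

\paragraph*{Step 3 -- Loads of the blocks}
Let $N'\mu$ be the number of light tasks, so that $\mu\le L/(1+\nu)$. Apply a uniformly random permutation of $[n]$ to the design. Each block $S$ becomes a uniformly random $k$-set. The number $H$ of light tasks inside $S$ satisfies $\E H\le N'\mu(k/n)^d=\mu+o(L)$.

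For disjoint tasks $\x,\x'$, the events $\x\subseteq S$ and $\x'\subseteq S$ have nonpositive covariance. If $\x\cap\x'=I\ne\emptyset$, then $\Pr[\x'\subseteq S\mid\x\subseteq S]\le p^{d-|I|}$. Hence
\[
\operatorname{Var}H\le\sum_{\x\text{ light}}\Pr[\x\subseteq S]\sum_{\emptyset\ne I\subseteq\x}p^{d-|I|}\deg I\le2^d\eta L\,\E H=o(L^2).
\]
It follows that $\E(H-\mu)_+=o(L)$. Fix a permutation for which the sum of $(H-\mu)_+$ over all blocks is $o(NL)$.

Assign each light task to one block containing it, and let $\ell_b$ be the resulting load of block $b$. These loads have average $\mu$, so
\[
\sum_b|\ell_b-\mu|=2\sum_b(\ell_b-\mu)_+=o(NL).
\]
All but $o(N)$ blocks therefore satisfy $|\ell_b-\mu|\le\nu L/4$. Give $N$ such blocks, with their assigned tasks, to the $N$ workers.

\paragraph*{Step 4 -- Equalizing the loads}
Let $\Y$ be the set of tasks not yet given to a worker. It is covered by the $N'-N$ unused blocks and the sets of Step 1. These are at most $2\nu N$ sets of at most $d\lceil\pi_0\rceil$ files. Split each of them into $h$ nearly equal parts, and form all unions of at most $d$ of its parts. This covers $\Y$ by at most $2\nu Nh^d=N$ small sets, each with at most $g=(d^2/h+o(1))\pi_0$ files.

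Fix equitable target loads, and let $L_b$ be the number of tasks that worker $b$ still lacks. Put $\Delta=L-\mu\ge2\nu L/3$. For large $n$,
\[
|L_b-\Delta|\le\nu L/4+1\le\Delta/2,\qquad\text{so}\qquad|\Y|=\sum_bL_b\ge N\Delta/2 .
\]
Cut $\Y$ into pieces of at most $f=\lceil\Delta\rceil\le2\Delta$ tasks, each contained in one small set. At most $N+|\Y|/\Delta\le3|\Y|/\Delta$ pieces are needed. Lemma~\ref{lem:bal}, with $\kappa=3g/\Delta$, fills all deficits exactly and adds at most $24g$ files to each worker. Thus $\pi\le(1+24d^2/h+o(1))\pi_0$. Since $h$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:star}}\label{app:star}
Put each file in $U$ independently with probability $p$, and write $q=p^{d-1}$. Let $D_v$ be the number of tasks of $\Y$ that contain file $v$. Let $H_v$ count those among them whose other files all lie in $U$. Define
\[
Z=\sum_{v\notin U}H_v\,\mathbf 1\{H_v\ge\rho\},\qquad\psi(y)=(y-\rho+1)_+ .
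\]
A task counted by $Z$ has exactly one file outside $U$, so it is counted once. For integers $y\ge0$ we have $\mathbf 1\{y\ge\rho\}\le\psi(y)\le y\,\mathbf 1\{y\ge\rho\}$. Since $H_v$ is independent of the event $v\notin U$,
\begin{equation}\label{eq:Z}
\E Z\ge\tfrac12\sum_v\E\psi(H_v).
\end{equation}

\paragraph*{Step 1 -- Removing the dependence}
We claim that $\E\psi(H_v)\ge\E\psi(\Bin(D_v,q))$. This is a case of a known comparison for positively dependent sums~\cite{DDR}. We derive it from Harris's inequality~\cite{Harris}, which states that two increasing events determined by independent Bernoulli variables are nonnegatively correlated.

Write $H_v=\sum_iB_i$, where each $B_i$ indicates an increasing event of probability $q$. Let the $B_i'$ be Bernoulli variables of mean $q$, independent of each other and of $U$. For a given $i$, put $S=\sum_{j<i}B_j'+\sum_{j>i}B_j$. Since $\psi(S+1)-\psi(S)=\mathbf 1\{S\ge\rho-1\}$, Harris's inequality gives
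\[
\E\psi(S+B_i)-\E\psi(S+B_i')=\Pr[B_i=1,\ S\ge\rho-1]-q\Pr[S\ge\rho-1]\ge0 .
\]
Summing over $i$ proves the claim.

The function $j\mapsto\E\psi(\Bin(j,q))$ has increments $q\Pr[\Bin(j,q)\ge\rho-1]$, so it is nondecreasing and convex. The average of the $D_v$ is $d|\Y|/n\ge D$. Jensen's inequality and \eqref{eq:Z} give
\begin{equation}\label{eq:Z2}
\E Z\ge\tfrac n2\Pr[\Bin(D,q)\ge\rho].
\end{equation}

\paragraph*{Step 2 -- The binomial tail}
Put $\sigma=\theta/2\le1/4$. Since $q\ge\sigma\rho/D$, the probability in \eqref{eq:Z2} is at least
\[
\Pr[\Bin(D,\sigma\rho/D)=\rho]=\sigma^\rho\Bigl(1+\frac{(1-\sigma)\rho}{D-\rho}\Bigr)^{D-\rho}\Pr[\Bin(D,\rho/D)=\rho].
\]
As $D-\rho\ge5\rho$, the middle factor is at least $1.15^{5\rho}>2^\rho$. The last factor is at least $1/(4\rho)$, because $\rho$ is the mode and, by Markov's inequality, the values $0,\dots,2\rho-1$ carry at least half of the probability. Hence
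\[
\E Z\ge\frac{n\theta^\rho}{8\rho}\ge\rho k+1 .
\]

\paragraph*{Step 3 -- Choosing the piece}
The Chernoff bound gives $\Pr[|U|>(1+\eps)pn]\le e^{-\eps^2pn/3}\le n^{-d}$. Since $Z\le n^d$, this event contributes at most $1$ to $\E Z$. Some $U$ therefore has $|U|\le(1+\eps)pn$ and $Z\ge\rho k$. Take the stars counted by $Z$ one at a time until they contain at least $\rho k$ tasks, and discard any excess tasks. At most $k$ centers are used. \qed

\subsection{Proof of Lemma~\ref{lem:peel}}\label{app:peel}
For $x\in(0,1]$ define the nonincreasing functions
\[
\xi(x)=\ln\frac1{4xu^{d-1}}\ge-2\ln2,\qquad c(x)=\beta+\max\{\xi(x),\xi(x)/2\}.
\]
Then $c\ge\beta-\ln2\ge\beta/2\ge\ln2$. We will need two further properties:
\begin{equation}\label{eq:c}
ce^c\ge\beta e^{\beta+\xi},\qquad\int_0^1c(x)\,dx\le\beta-0.06+(d-1)\ln\frac1u .
\end{equation}
The first is clear for $\xi\ge0$. For $\xi=-2y$ with $0\le y\le\ln2$, it says that $1-y/\beta\ge e^{-y}$. This holds because $\beta\ge2\ln2$ and, by convexity, $e^{-y}\le1-y/(2\ln2)$ on this interval. For the second property, the integral equals $\beta+\frac58-\ln2<\beta-0.06$ when $u=1$. A general $u$ raises $c$ by at most $(d-1)\ln(1/u)$.

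\paragraph*{Step 1 -- Removing one piece}
Suppose that a set $\Y$ of $xm$ tasks remains, with $x>1/\ln^2t$. Write $c=c(x)$ and $\xi=\xi(x)$, and apply Lemma~\ref{lem:star} with
\[
p=\frac ut,\qquad\theta=e^{-c},\qquad\rho=\Bigl\lfloor\frac{(1-\eps)\ln t}{c}\Bigr\rfloor,\qquad k=\lceil w\bar\pi\rceil .
\]
All of the following estimates are uniform in $x$. Since $\gamma\to0$, we have $\beta=o(\ln t)$, and hence $c\le\beta+O(\ln\ln t)=o(\ln t)$. Thus $\rho\to\infty$, $\rho\le2\ln t$ and $\theta=t^{-o(1)}$.

We now check \eqref{eq:starhyp}. By \eqref{eq:id1}, \eqref{eq:id2} and \eqref{eq:c},
\[
\frac{2|\Y|}np^{d-1}=\frac{2xu^{d-1}e^{-\beta}}\gamma=\frac{\ln(et)}{2\beta e^{\beta+\xi}}\ge\frac{\ln t}{2ce^c}\ge\frac{\rho\theta}{2(1-\eps)} .
\]
As $\theta/p^{d-1}\to\infty$, this implies $|\Y|/(n\rho)\to\infty$. Hence $D\ge(1-\eps)2|\Y|/n$ for large $n$, and the first two conditions hold.

Next, \eqref{eq:id1} gives $\ln t\sim\frac1d\ln N\le\ln n$. So $\bar\pi=\beta L/\ln(et)\gg\ln n$ by \eqref{eq:regime}. Since $pn=u\bar\pi$, the third condition holds.

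Finally, $n\theta^\rho\ge nt^{-(1-\eps)}=\bar\pi t^\eps$, which exceeds $8\rho(\rho k+1)$ for large $n$. This is the fourth condition.

The resulting piece has at most $(1+\eps)u\bar\pi+\lceil w\bar\pi\rceil$ files. Using $c\ge\beta/2$ and $\bar\pi\ln t\sim\beta L$, its number of tasks is $\rho k\le(2-2\eps+o(1))wL$.

\paragraph*{Step 2 -- Counting the pieces}
Repeat Step 1 until at most $m/\ln^2t$ tasks remain. Number the tasks $m,m-1,\dots$ in order of removal, and charge $1/(\rho k)$ to each task of a piece with $\rho k$ tasks. The total charge equals the number of pieces. Since $c$ is nonincreasing and $\rho\to\infty$, task number $i$ is charged at most
\[
\frac{(1+o(1))\,c(i/m)}{(1-\eps)w\bar\pi\ln t}.
\]
The claimed count follows from $\sum_{i=1}^mc(i/m)\le m\int_0^1c(x)\,dx$, from $m/(\bar\pi\ln t)\sim N/\beta$, and from \eqref{eq:c}. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

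\paragraph*{Step 1 -- The pattern}
Consider the open intervals $I_i=((i-1)s,is)$ for $i\in[a]$ and $J_j=((j-1)a,ja)$ for $j\in[s]$. Say that $i$ \emph{meets} $j$ if $I_i\cap J_j\ne\emptyset$. Since $\gcd(a,s)=1$, the $a+s-2$ endpoints inside $(0,as)$ are distinct. Hence exactly $a+s-1$ pairs meet.

Let $\tau(j)\in[d]$ be congruent to $j$ modulo $d$. Since $s\le(d-1)a$, each $i$ meets at most $d$ indices $j$. These are consecutive, so their values $\tau(j)$ are distinct. Call a pair $(i,\tau)\in[a]\times[d]$ \emph{outer} if $i$ meets no $j$ with $\tau(j)=\tau$. The number of outer pairs is
\[
r=da-(a+s-1)=a(d-1-s/a)+1\le da .
\]
For $i\in[a]$, put $\tau_i=\tau(\lceil is/a\rceil)$. If both $i$ and $i+1$ meet $j$, then $is\in J_j$, and so $\tau_i=\tau(j)$.

\paragraph*{Step 2 -- Cells and chains}
Put $D=\lfloor|\Y|/(4a(d+1)n)\rfloor$, and keep exactly $m'=4a(d+1)nD$ tasks of $\Y$. For large $C$ we have $D\ge2a^2$. List the files of each task in increasing order. For each $\tau\in[d]$, sort the tasks by their $\tau$th file, and cut the sorted list into \emph{$\tau$-cells} of $D$ tasks. A $\tau$-cell is \emph{mixed} if its tasks do not all have the same $\tau$th file. For each $\tau$, at most $n$ cells are mixed.

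A \emph{chain} is a sequence $(\x_1,\dots,\x_a)$ of tasks in which $\x_{i+1}$ lies in the $\tau_i$-cell of $\x_i$ for each $i<a$. There are $m'D^{a-1}$ chains. In a uniformly random chain, each $\x_i$ is uniform among the $m'$ tasks, and any two given positions hold the same task with probability at most $1/D$.

A chain is \emph{proper} if its tasks are distinct and none of them lies in a mixed cell. In a proper chain, all $\x_i$ for which $i$ meets $j$ have the same $\tau(j)$th file, which we call $v_j$. The files of the chain are thus $v_1,\dots,v_s$ together with its \emph{outer files}, namely the $\tau$th file of $\x_i$ for each outer pair $(i,\tau)$. These files need not be distinct.

\paragraph*{Step 3 -- Choosing the seed}
A \emph{bundle} is a sequence of $\ell$ proper chains whose $i$th tasks lie in distinct $\tau_i$-cells, for every $i\in[a]$. Given fewer than $\ell$ chains of a partial bundle, a random chain fails to extend them with probability at most
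\[
\frac{a^2}{2D}+\frac{a(dnD+\ell D)}{m'}\le\frac12 .
\]
Hence there are at least $(m'D^{a-1}/2)^\ell\ge(nD^a)^\ell$ bundles.

The set of outer files of a bundle is a union of $r$ sets of size at most $\ell$, so it takes at most $(en/\ell)^{r\ell}$ values. Let $U$ be a most frequent value, and note that $|U|\le r\ell$. Let $R$ be the number of distinct tasks that occur in bundles with outer set $U$.

A bundle is determined by the $a$ sets of tasks in positions $1,\dots,a$ and by the order of the first set. Indeed, the successor of a task in position $i$ is the only task in position $i+1$ that lies in its $\tau_i$-cell. Therefore
\[
(nD^a)^\ell\Bigl(\frac{en}\ell\Bigr)^{-r\ell}\le\ell!\binom R\ell^a\le\ell^\ell\Bigl(\frac{eR}\ell\Bigr)^{a\ell}.
\]
Taking roots of order $a\ell$ and using the value of $r$, we obtain
\[
\frac R\ell\ge e^{-d-1}D\Bigl(\frac n\ell\Bigr)^{-(d-1-s/a)}>M,
\]
provided that $C$ is large enough in terms of $d$, $a$ and $M$.

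\paragraph*{Step 4 -- Growing the piece}
Start from $\F=\emptyset$. Add proper chains whose outer files lie in $U$, one at a time, until $|\F|>M\ell$. Step 3 shows that this point is reached, and then $|\F|\le M\ell+a$.

When a chain is added, let $S=\{j:v_j\notin U\cup\alpha(\F)\}$. At most $|S|$ new files appear outside $U$. If $i$ meets some $j\in S$, then $\x_i$ contains $v_j$ and is therefore a new task. The closures of the corresponding intervals $I_i$, each of length $s$, cover $\bigcup_{j\in S}J_j$, which has length $a|S|$. Since the tasks of the chain are distinct, at least $a|S|/s$ new tasks appear.

The inequality $|\alpha(\F)\setminus U|\le\frac sa|\F|$ is thus preserved at every step. Together with $|U|\le da\ell$, it proves the lemma. \qed

\section{Various Proofs}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:conv}
Let $k=\lfloor\theta\bar\pi\rfloor$. We may assume $k\ge d$, as the probability is zero otherwise. If $\pi^\star_\X\le k$, then some $N$ sets of exactly $k$ files cover $\X$. By \eqref{eq:pibar}, the number of choices for these sets is at most
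\[
(en/k)^{kN}\le(en/\bar\pi)^{\bar\pi N}=e^{\beta m}.
\]
One choice covers at most a fraction $N(k/n)^d\le\theta^de^{-\beta}$ of $\A$. It therefore covers a uniformly random set of $m$ tasks with probability at most $\theta^{dm}e^{-\beta m}$. The union bound gives $\Pr[\pi^\star_\X\le\theta\bar\pi]\le\theta^{dm}$. This is less than $1$ for every $\theta<1$, so $\Pi\ge\bar\pi$. \qed

\subsection{Proof of the Lower Bound in Corollary~\ref{cor:arf}}\label{app:arf}
Fix $\eps\in(0,1)$, and put $k=\lfloor(1-\eps)\bar\pi\rfloor$ and $\ell=\lfloor L\rfloor$. The number $H$ of tasks inside a fixed set of $k$ files is hypergeometric. For large $n$, its mean satisfies
\[
\mu\le m(k/n)^d\le(1-\eps)^de^{-\beta}L\le(1-\eps)e^{-\beta}\ell .
\]
The Chernoff bound, which remains valid for sampling without replacement~\cite{Hoeffding}, gives $\Pr[H\ge\ell]\le e^{-\ell\phi(\mu/\ell)}$. Here $\phi(y)=y-1-\ln y$, which is positive and decreasing on $(0,1)$. The number of sets of $k$ files is at most $\exp((1-\eps+o(1))\beta L)$.

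If $\beta\to0$, use $\phi(\mu/\ell)\ge\phi(1-\eps)>0$. If $\beta\to\infty$, use $\phi(\mu/\ell)\ge\beta-1$. In both cases the union bound tends to zero. With probability tending to one, every group of at least $\lfloor L\rfloor$ tasks therefore reads more than $(1-\eps)\bar\pi$ files. Summing over the $N$ groups proves the claim. \qed

\end{document}
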